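\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SGal}{\mathrm{SGal}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fz}{\mathfrak{z}}

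\begin{document}

\title{Classification of Special Exponential Lie Groups with Application in Path Following}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guiding vector fields on a matrix Lie group require a left-invariant distance that is additive along suitable paths. Bartelt, Pimenta, Yao and Gon\c{c}alves obtain one from the norm of the matrix logarithm on what they call special exponential groups. We determine all such groups among the closed connected real matrix groups. Up to isomorphism, they are the products of Lorentz groups with one generalized similarity group, which is built from classical compact groups, a triangular group and translations. We also find their special exponential representations up to a change of basis, and show that replacing the Frobenius norm by another norm yields no further groups. The Galilean group $\SGal(3)$, previously listed as an example, is not special exponential in any faithful representation. In fact, no continuous distance on it is comparable to the norm of any choice of logarithm in its Lie algebra. We then construct an explicit distance with the required properties on every closed connected matrix group. It has a closed form whenever the principal logarithm takes values in the Lie algebra, a condition that we also characterize.
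\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ttitudes}, poses, inertial frames and homographies are described by matrices that form Lie groups. A controller working on such a group must quantify how far one matrix is from another. A common choice is the \emph{logarithmic distance}
\begin{equation}\label{eq:logdist}
\widehat D(V,W)=\|\log(V^{-1}W)\|_F ,
\end{equation}
which is the size of a constant twist taking $V$ to $W$. This expression is unambiguous for nearby matrices. For distant ones, the logarithm may leave the Lie algebra, or its branches may have different norms.

These global questions matter in path following. The vector field of \cite{Rezende} steers a system toward the nearest point of a curve in $\R^n$ while moving it along the curve. Bartelt \emph{et al.} \cite{Bartelt} carry this method over to any connected matrix Lie group equipped with a \emph{left-invariant}, \emph{chainable} and \emph{locally linear} distance. They note that geodesic distances qualify but are hard to compute, and use \eqref{eq:logdist} instead, on the class of \emph{special exponential} groups. The class is defined by properties of the logarithm and illustrated by $\R^n$, $\SO(n)$, $\mathrm{SE}(n)$ and $\SGal(3)$. Explicit distances outside it are left for future work. The later paper \cite{Fast} uses the same name for a weaker condition, namely that the principal logarithm takes values in the Lie algebra. We call such groups \emph{principal}.

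We ask which groups these two classes contain. The closest result we know is due to Pertici and Dolcetti \cite{PD}. They prove the existence of generalized principal logarithms in connected closed subgroups of $\mathrm U(n)$ whose Lie algebras are closed under singular value decomposition. This is a sufficient condition for compact groups, where branches automatically have equal norms. Our treatment of the compact part is also related to Loos's theorem on cubic unit lattices \cite{Loos,EHQ}, and to the weight conditions of Lu and Ye \cite{LuYe} for the Cayley transform. Most of our work concerns noncompact groups, where equality of norms is a strong restriction.

The method is to conjugate two logarithms of one matrix by the same group element. Their norms must remain equal as this element tends to infinity, and comparing growth rates forces most brackets in the Lie algebra to vanish.

Our contributions, all for closed connected groups, are: (1) a characterization of principal groups (Theorem~\ref{thm:principal}); (2) the classification of special exponential groups and their representations, for arbitrary norms (Theorem~\ref{thm:main}); (3) an explicit left-invariant, chainable and locally linear distance on every group (Theorem~\ref{thm:polar}); and (4) a proof that no choice of branch repairs \eqref{eq:logdist} on $\SGal(3)$ (Proposition~\ref{prop:gal}). The last result corrects an example in \cite{Bartelt} and does not affect the treatment of $\mathrm{SE}(3)$ there. The distance in (3) handles the rotation separately, an idea familiar from Park's distance on $\mathrm{SE}(3)$ \cite{Park} and from polar interpolation in graphics \cite{SD}.

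Section~\ref{sec:prelim} collects definitions and structure theory. Section~\ref{sec:main} proves the classification and constructs the distance. Section~\ref{sec:gal} treats the Galilean group, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

Throughout, $G$ is a closed connected subgroup of $\mathrm{GL}(n,\R)$ with Lie algebra $\fg$. Complex and quaternionic groups are regarded as real ones. A \emph{change of basis} replaces $G$ by a conjugate in $\mathrm{GL}(n,\R)$. The Frobenius product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\Ad_gY=gYg^{-1}$ and $\ad_XY=[X,Y]$. A matrix is \emph{elliptic} if it is diagonalizable over $\mathbb C$ with imaginary spectrum.

The set $G^\circ$ consists of the elements of $G$ without negative eigenvalues. For $Z\in G^\circ$, the principal logarithm $\Log Z$ is the unique real logarithm with spectrum in $|\mathrm{Im}\,\lambda|<\pi$. For $Z\in G$, let $\mathcal L(Z)$ be the set of $Y\in\fg$ with $e^Y=Z$ and spectrum in the closed strip $|\mathrm{Im}\,\lambda|\le\pi$.

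\subsection{Review of distances for guiding vector fields}

In \cite{Bartelt}, an element-to-element distance, or \emph{EE-distance}, is a function $\widehat D:G\times G\to\R_+$ that vanishes exactly on the diagonal. It must be continuously differentiable almost everywhere, and in particular wherever $0<\widehat D<D_{\min}$, for some $D_{\min}>0$. At the remaining points its derivatives must have finite directional limits, which we understand as limits along analytic arcs of differentiability points. No triangle inequality is required. The convergence theorem of \cite{Bartelt} asks for three more properties.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item \emph{Left-invariance}: $\widehat D(gV,gW)=\widehat D(V,W)$ for $g\in G$.
\item \emph{Chainability}: any $V,W$ are joined by a differentiable path $\Phi_\sigma\in G$, $0\le\sigma\le1$, along which $\widehat D(V,\Phi_\sigma)+\widehat D(\Phi_\sigma,W)=\widehat D(V,W)$.
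\item \emph{Local linearity}: for $V\ne W$, the ratio $\widehat D(V,\Phi_\sigma)/\sigma$ has a finite positive limit as $\sigma\to0^+$.
\end{enumerate}

\begin{definition}
A norm on $\fg$ is \emph{branch-independent} if it is constant on each set $\mathcal L(Z)$. The group $G$ is \emph{special exponential} \cite{Bartelt} if every $\mathcal L(Z)$ is nonempty and $\|\cdot\|$ is branch-independent. It is \emph{principal} if $\Log(G^\circ)\subset\fg$.
\end{definition}

For $Z\in G^\circ$ we have $\mathcal L(Z)\subset\{\Log Z\}$, so special exponential groups are principal.

\subsection{Lie groups and Lie algebras}

We use Levi and Cartan decompositions, conjugacy of maximal compact subgroups, and highest weight theory \cite{Knapp,HN}. We also use the following standard facts. For \textbf{F2}, see \cite{OV} and \cite[Ch.~4]{Morris}.
\begin{enumerate}[label=\textbf{F\arabic*}]
\item A real matrix $Y$ is uniquely a sum $Y_e+Y_r$ of commuting matrices, with $Y_e$ elliptic and $Y_r$ of real spectrum. Both are polynomials in $Y$. An invertible $Z$ is uniquely a commuting product $Z_eZ_r$, where $Z_e$ generates a relatively compact group and $Z_r$ has positive spectrum.
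\item Let $\bar G$ be the identity component of the smallest real algebraic group containing $G$. Then $G$ is normal in $\bar G$, with abelian quotient. Moreover, $Y_e\in\bar\fg$ for $Y\in\bar\fg$, and $\Log Z_r\in\bar\fg$ for $Z\in\bar G$. Semisimple algebras, algebras of compact groups, and algebras generated by algebraic ones are algebraic.
\item If $\fr$ is the radical of $\fg$, then $[\fg,\fr]$ acts as zero on irreducible $\fg$-modules, and so consists of nilpotent matrices. Eigenvalues are linear functions on $\fr$.
\item A solvable algebra of matrices with real spectra is triangular in some real basis, and $\exp$ maps it bijectively onto a closed group.
\item If an operator $B$ has real spectrum and $e^{tB}x$ is bounded for $t\in\R$, then $Bx=0$.
\end{enumerate}

The next two lemmas put classical structure theory into the matrix form that we need.

\begin{definition}[Adapted form]
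The group $G$ is \emph{adapted} if, for some partition of the matrices into blocks, $\fg=\fk\oplus\fp\oplus\fs$, where:
\begin{enumerate}[label=(\roman*)]
\item $\fl=\fk\oplus\fp$ is a subalgebra of block diagonal matrices, with $\fk$ skew-symmetric, $\fp$ symmetric and $\fp\subset[\fl,\fl]$;
\item $\fs$ is an ideal of block upper triangular matrices whose diagonal blocks are multiples of the identity.
\end{enumerate}
We then set $\fm=\fp\oplus\fs$, write $K$ for the connected group with algebra $\fk$, and write $\Delta(Z)$ for the block diagonal part of $Z$.
\end{definition}

The blocks of $\fl$ are traceless, so $\fk,\fp,\fs$ are mutually orthogonal. They are also $\Ad_K$-invariant. Each $X\in\fm$ has symmetric diagonal blocks, so $X$ and $\ad_X$ have real spectrum.

\begin{lemma}\label{lem:adapt}
\begin{enumerate}[label=(\roman*)]
\item If $Y_e\in\fg$ for all $Y\in\fg$, then $\fg=\fl'\oplus\fz\oplus\fs$. Here $\fl'$ is semisimple, $\fz$ is an abelian algebra of elliptic matrices commuting with $\fl'$, and $\fs$ is a solvable ideal of matrices with real spectra.
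\item Given such a sum and a Cartan decomposition of $\fl'$, a change of basis makes $G$ adapted with these data and $\fl=\fl'\oplus\fz$. If $A_0\in\fs$ commutes with $\fl$, its semisimple part can be made symmetric at the same time.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Statement (i):} Let $\fl'$ be a Levi subalgebra, and let $\fs$ consist of the elements of $\fr$ with real spectrum. By \textbf{F3}, $\fs$ is a subspace containing $[\fg,\fr]$, hence an ideal. Let $\fz\subset\fr$ be maximal among abelian spaces of elliptic matrices commuting with $\fl'$. The algebra $\fl=\fl'\oplus\fz$ acts completely reducibly, so $\fr$ is spanned by $[\fl,\fr]\subset\fs$ and the elements $X\in\fr$ commuting with $\fl$. For such an $X$, the matrix $X_e\in\fg$ commutes with $\fl$. It therefore lies in $\fr$, and by maximality in $\fz$. Thus $X\in\fz\oplus\fs$.

\textbf{Statement (ii):} Let $A_s$ be the semisimple part of $A_0$, and let $0=V_0\subset\dots\subset V_q=\R^n$ be a composition series for $\fg$. The algebra $\fl+\R A_s$ preserves this series and acts completely reducibly. Choose invariant complements $B_j$ of $V_{j-1}$ in $V_j$. On $V_j/V_{j-1}$, each element of $\fs$ commutes with $\fg$ by \textbf{F3} and has a real eigenvalue, so it is scalar. In particular, $A_s$ is scalar on $B_j$.

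Write $\fl=\fk\oplus\fp$ with $\fz\subset\fk$. The algebra $\fk+i\fp$ generates a relatively compact group on $B_j\otimes\mathbb C$, and so preserves a Hermitian product. Its real part is an inner product on $B_j$ for which $\fk$ is skew and $\fp$ is symmetric. Take orthonormal bases of the $B_j$.
\end{proof}

\begin{lemma}[Polar factorization]\label{lem:polar}
If $G$ is adapted, then $K$ is a maximal compact subgroup, and $(X,Q)\mapsto Z=e^XQ$ is an analytic diffeomorphism $\fm\times K\to G$. Its inverse is
\begin{equation}\label{eq:polar}
Q=\bigl(\Delta(Z)\Delta(Z)^\top\bigr)^{-1/2}\Delta(Z),\quad X=\Log(ZQ^\top).
\end{equation}
\end{lemma}
\begin{proof}
The algebra $\fl$ is closed under transposition, so it is reductive, and its center lies in $\fk$. The Cartan decomposition and \textbf{F4} give $Z=e^{X'}e^PQ$ with $X'\in\fs$, $P\in\fp$ and $Q\in K$. Applying \textbf{F4} to $\R P+\fs$ gives $e^{X'}e^P=e^X$ with $X\in\fm$.

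If $Z=e^XQ$, then $\Delta(Z)=e^{\Delta(X)}Q$ is an ordinary polar decomposition, which proves \eqref{eq:polar}. An orthogonal $Z\in G$ is block diagonal, so $Z=Q$. Hence $K=G\cap\mathrm O(n)$ is compact. A larger subgroup contains some $e^X$ with $0\neq X\in\fm$, whose integer powers are unbounded.
\end{proof}

\section{Logarithmic Distances in Matrix Lie Groups}\label{sec:main}

\begin{problem}
Find all groups $G$ that become special exponential after a change of basis, or after replacing the Frobenius norm by another norm. For the remaining groups, find an explicit EE-distance satisfying \textbf{P1}--\textbf{P3}.
\end{problem}

By a \emph{classical} group we mean $\SO(m)$ or $\mathrm U(m)$ with $m\ge2$, or the compact group $\mathrm{Sp}(m)$ with $m\ge1$. Its \emph{defining module} is the real irreducible module $\mathbb F^m$, with $\mathbb F=\R,\mathbb C,\mathbb H$, respectively. A defining module of a product of classical groups is that of one factor, with the other factors acting trivially. Empty products are allowed.

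\begin{definition}[Standard subgroup]
A compact subgroup of $\mathrm{GL}(n,\R)$ is \emph{standard} if it can be identified with a product of classical groups so that $\R^n$ is a sum of trivial and defining modules.
\end{definition}

\begin{definition}[Model group]
A \emph{model group} is a product
\begin{equation}\label{eq:model}
\prod_{a=1}^{p}\SO_0(m_a,1)\times\bigl(E\rtimes(K'\times S_0)\bigr),\qquad m_a\ge2 .
\end{equation}
Here $\SO_0(m,1)$ is the connected Lorentz group, $K'$ is a product of classical groups, and $S_0$ is a connected Lie group of real upper triangular matrices. The vector group $E$ is a sum of defining modules of $K'$, on each of which $S_0$ acts by positive scalars. Any of these ingredients may be trivial.
\end{definition}

The last factor acts on each summand of $E$ by rotations, dilations and translations. We will reach \eqref{eq:model} by examining $\fk$, $\fs$ and $\fp$ in turn.

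\subsection{Compact component}

Let $K\subset\SO(n)$ be compact and connected, with maximal torus $T$. Let $\pm\lambda_1,\dots,\pm\lambda_r$ be the distinct nonzero weights of $\ft$ on $\mathbb C^n$, taken as real linear forms. Then
\begin{equation}\label{eq:J}
H=\sum_{j=1}^r\lambda_j(H)J_j\qquad(H\in\ft),
\end{equation}
where the skew matrix $J_j$ is a complex structure on the real weight space of $\pm\lambda_j$ and vanishes on its orthogonal complement. We may change the signs of $\lambda_j$ and $J_j$ together.

\begin{lemma}\label{lem:compact}
The group $K$ is standard if and only if every $J_j$ lies in $\ft$. In that case, any real $K$-module with weights in $\{0,\pm\lambda_1,\dots,\pm\lambda_r\}$ is a sum of trivial and defining modules.
\end{lemma}
\begin{proof}
In a standard group, the $J_j$ are the usual generators of the maximal tori of the factors. Conversely, suppose that all $J_j\in\ft$. They form an orthogonal basis of $\ft$, with dual basis $\lambda_j$. Roots are differences of weights, so they lie among $\pm\lambda_i\pm\lambda_j$, $\pm\lambda_i$ and $\pm2\lambda_i$. The Weyl group permutes the weights. Consequently, the reflection in a root $\lambda_i\mp\lambda_j$, $i\ne j$, exchanges $\lambda_i$ and $\pm\lambda_j$.

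Join $i$ and $j$ if one of $\lambda_i\pm\lambda_j$ is a root. The components of this graph split $\ft$ and the root system orthogonally, and so split $\fk$ into ideals $\fk_a$. Consider a component with $q$ vertices. Change signs so that the edges of a spanning tree give roots $\lambda_i-\lambda_j$. Their reflections generate all permutations of the component. Thus every $\lambda_i-\lambda_j$ is a root, and each of the families
\[
\{\pm(\lambda_i+\lambda_j)\}_{i\ne j},\qquad\{\pm\lambda_i\},\qquad\{\pm2\lambda_i\}
\]
is wholly present or wholly absent. The last two exclude each other, and each implies the first by reflection. Hence $\fk_a$ is $\mathfrak u(q)$, $\mathfrak{so}(2q)$, $\mathfrak{so}(2q+1)$ or $\mathfrak{sp}(q)$, with the $\lambda_j$ as its usual coordinates. We identify $\mathfrak u(1)$ with $\mathfrak{so}(2)$.

A nontrivial complex irreducible module with weights as in the statement has highest weight $\pm\lambda_j$. It is therefore the usual representation of one $\fk_a$, or its dual. This proves the claim about modules. Applying it to the faithful module $\R^n$ shows that $K$ is the product of the corresponding classical groups and is standard.
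\end{proof}

\begin{theorem}\label{thm:principal}
A closed connected matrix group is principal if and only if, after a change of basis, it is adapted with $K$ standard.
\end{theorem}
\begin{proof}
Let $G$ be principal and $Y\in\fg$. For $t>0$ outside a discrete set,
\[
\Log e^{tY}=tY_r+\Log e^{tY_e}\in\fg .
\]
The last term is bounded in $t$. Dividing by $t$ and letting $t\to\infty$ gives $Y_r\in\fg$, and so $Y_e\in\fg$. By Lemma~\ref{lem:adapt}, we may assume that $G$ is adapted.

Choose $H\in\ft$ and signs with $\lambda_1(H)>\dots>\lambda_r(H)>0$. For $t$ slightly larger than $\pi/\lambda_j(H)$, \eqref{eq:J} gives
\[
tH-\Log e^{tH}=2\pi\Bigl(J_j+\sum_{i<j}n_iJ_i\Bigr)\in\fg
\]
with integers $n_i$. By induction, every $J_j$ lies in $\fg$. It is skew and commutes with $\ft$, so it lies in $\ft$. Thus $K$ is standard.

Conversely, let $G$ be adapted with $K$ standard. Let $\mathfrak b$ be the algebra of all block upper triangular matrices with scalar diagonal blocks. By \textbf{F2}, $\fl\oplus\mathfrak b=\fk+[\fl,\fl]+\mathfrak b$ is algebraic. Hence $\bar\fg=\fl\oplus(\bar\fg\cap\mathfrak b)$, and $\bar G$ is adapted with the same $K$. Both groups deformation retract onto $K$ by Lemma~\ref{lem:polar}. The abelian group $\bar G/G$ is therefore simply connected, and its exponential map is injective.

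Let $Z\in G^\circ$. We have $\Log Z_r\in\bar\fg$, so $Z_e\in\bar G$. Thus $Z_e$ is conjugate in $\bar G$ to an element $\exp(\sum\theta_jJ_j)$ of $T$, with all $|\theta_j|<\pi$. It follows that $\Log Z=\Log Z_e+\Log Z_r\in\bar\fg$. Its image in $\bar\fg/\fg$ exponentiates to the identity, so $\Log Z\in\fg$.
\end{proof}

\subsection{Solvable component}

In this subsection and the next, $G$ is adapted, $K$ is standard, and $N$ is a branch-independent norm on $\fg$.

\begin{lemma}\label{lem:test}
Let $J=J_j$, and let $A\in\fg$ have real spectrum and commute with $J$. For every $g\in G$,
\begin{equation}\label{eq:test}
N(\Ad_gJ)\le N\bigl(\Ad_g(J+A)\bigr)=N\bigl(\Ad_g(J-A)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The matrices $\pi\Ad_g(A\pm J)$ have the same exponential and have spectrum in the closed strip. This gives the equality. The inequality follows by convexity.
\end{proof}

\begin{lemma}\label{lem:weights}
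The weights of $\ft$ on $\fm$ lie in $\{0,\pm\lambda_1,\dots,\pm\lambda_r\}$. Hence $\fp$ and $\fs$ are sums of trivial and defining $K$-modules.
\end{lemma}
\begin{proof}
Any other weight has the form $\mu=\pm\lambda_i\pm\lambda_j\neq0$, possibly with $i=j$. Take $X\ne0$ in its real weight space. Choose signs in $J=\sum_{k=1}^r\pm J_k$ so that $\mu(J)=2$. Then $X$ commutes with $e^{\pi J}$, but $[X,J]\ne0$. All the matrices $\pi e^{t\ad_X}J$ belong to $\mathcal L(e^{\pi J})$, so they are bounded. This contradicts \textbf{F5}. The second claim follows from Lemma~\ref{lem:compact}.
\end{proof}

Write $\fs=\fs_0\oplus\fe$, where $\fs_0$ is the centralizer of $\fk$ in $\fs$ and $\fe=[\fk,\fs]$. Elements of $\fe$ have zero diagonal blocks and are nilpotent. The real weight space of $\pm\lambda_j$ in $\fs$ is $\fe_j=[J_j,\fs]$, and $\ad_{J_j}$ is a complex structure on it.

\begin{proposition}\label{prop:solv}
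The space $\fe$ is abelian. It is a sum of defining $K$-modules, on each of which $\fs_0$ acts by real scalars.
\end{proposition}
\begin{proof}
\textbf{Commutativity:} Fix $j$, and put $J=J_j$ and $\mathcal J=\ad_J$. For $X\in\fe_j$, let $A=[X,[X,J]]\in\fs$. Since $\pm2\lambda_j$ are not weights of $\fs$, the space $[\fe_j,\fe_j]$ commutes with $J$. In particular, so does $A$.

Suppose that $A\ne0$. Then $f(t)=e^{t\ad_X}J$ is a polynomial of degree $q\ge2$, and $f''(t)=e^{t\ad_X}A$. Apply \eqref{eq:test} with $g=e^{tX}$ and a multiple of $A$ to obtain
\[
N\bigl(f(t)\bigr)\le N\Bigl(f(t)-\frac{t^2}{q(q-1)}f''(t)\Bigr).
\]
The polynomial on the right has degree less than $q$, which is impossible for large $t$. Hence $[X,\mathcal JX]=0$ for all $X\in\fe_j$.

Polarization gives $[X,\mathcal JY]=[\mathcal JX,Y]$ on $\fe_j$. On the other hand, $[X,\mathcal JY]+[\mathcal JX,Y]=\mathcal J[X,Y]=0$. Thus $\fe_j$ is abelian. For $i\ne j$, Lemma~\ref{lem:weights} gives $[\fe_i,\fe_j]=0$. Therefore $\fe'=\bigoplus_j\fe_j$ is abelian.

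An irreducible summand of $\fe$ lies in $\fe'$ unless it is the defining module $\R^{2k+1}$ of a factor $\SO(2k+1)$. In that case it meets $\fe'$ in the hyperplane $\R^{2k}$. Any two vectors of $\R^{2k+1}$ can be rotated simultaneously into this hyperplane. So if $X$ and $Y$ each belong to an irreducible summand, one element of $K$ moves both into $\fe'$. It follows that $[X,Y]=0$.

\textbf{Action of $\fs_0$:} Let $A\in\fs_0$ and $B=\ad_A$. This operator commutes with $\Ad_K$, so it preserves $\fe$ and $\fe_j$. For $X\in\fe_j$, commutativity of $\fe$ gives
\[
e^{-t\ad_X}(J\pm A)=J\pm A+t(\mathcal J\pm B)X .
\]
Letting $t\to\infty$ in \eqref{eq:test} yields $N((\mathcal J+B)X)=N((\mathcal J-B)X)$. Regard $\fe_j$ as a complex space with $\mathcal J=i$. Since $B$ has real spectrum, the operator
\[
(i-B)(i+B)^{-1}=2i(i+B)^{-1}-1
\]
is defined, and it is an isometry for $N$. It is therefore diagonalizable, and so is $B$ on $\fe_j$.

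The $K$-translates of the $\fe_j$ span $\fe$, so $B$ is diagonalizable over $\R$ on $\fe$. Elements of $[\fs_0,\fs_0]$ are also nilpotent, so they act as zero on $\fe$. Hence $\fs_0$ is simultaneously diagonalizable on $\fe$. Its joint eigenspaces are $K$-modules, which completes the proof.
\end{proof}

\subsection{Noncompact simple components}

\begin{proposition}\label{prop:lorentz}
Every noncompact simple ideal $\fh$ of $\fl$ is isomorphic to some $\mathfrak{so}(m,1)$, with $\fh\cap\fk$ the algebra of a factor $\SO(m)$ of $K$. Moreover, $[\fh,\fs]=0$.
\end{proposition}
\begin{proof}
\textbf{Identification of $\fh$:} Write $\fh=\fk_\fh\oplus\fp_\fh$ for the induced Cartan decomposition. The algebra $\fk_\fh$ acts faithfully and irreducibly on $\fp_\fh$. By Lemma~\ref{lem:weights}, $\fp_\fh$ is the defining module $\mathbb F^m$ of a factor $K_a$. The orthogonal complement of $\fh$ in $\fl$ is an ideal commuting with $\fh$. Thus the kernel of the action of $\fk$ on $\fp_\fh$ is the orthogonal complement of $\fk_\fh$, and also that of $\fk_a$. Hence $\fk_\fh=\fk_a$.

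On $\fp_\fh$, the Frobenius product is a positive multiple of $\mathrm{Re}\,x^*y$, by irreducibility. On $\fk_a$, it is a positive multiple of the Frobenius product of the defining module, because $K$ is standard. For $\Omega\in\fk_a$ we have $\langle[x,y],\Omega\rangle=-\langle y,\Omega x\rangle$. This determines the bracket:
\begin{equation}\label{eq:bracket}
[x,y]=c\,(xy^*-yx^*),\qquad c>0 .
\end{equation}
The Jacobi identity now reads
\[
x\,\mathrm{Im}(y^*z)+y\,\mathrm{Im}(z^*x)+z\,\mathrm{Im}(x^*y)=0,
\]
where $\mathrm{Im}\,\alpha=(\alpha-\bar\alpha)/2$. For $\mathbb F=\mathbb C$ and $m\ge2$, the triple $(e_1,e_2,e_2i)$ makes the left side $e_1i$. For $\mathbb F=\mathbb H$, the triple $(e_1,e_1i,e_1j)$ makes it $-3e_1k$. So $\mathbb F=\R$, and \eqref{eq:bracket} is the bracket of $\mathfrak{so}(m,1)$ after rescaling.

\textbf{Action on $\fs$:} Take $J=J_j\in\fk_a$, which generates the rotations of one coordinate plane. Together with a nonzero boost $P\in\fp_\fh$ in that plane, it generates a subalgebra $\fh_1\cong\mathfrak{so}(2,1)$. Suppose that $\fs$ contains a nontrivial irreducible $\fh_1$-module $M$. The eigenvalues of $\ad_J$ on $\fs$ lie in $\{0,\pm i\}$, so $\dim M=3$. The bracket $\Lambda^2M\to\fs$ is equivariant, and $\Lambda^2M$ is irreducible. It vanishes on the plane $[J,M]\subset\fe$, so $M$ is abelian.

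Let $\Pi=-\ad_J^2|_M$, a projection onto that plane. For $Y\in M$, put $X=[J,Y]$ and $A=Y-\Pi Y$. Then $A$ commutes with $J$, and
\[
e^{t\ad_X}J=J+t\,\Pi Y,\qquad e^{t\ad_X}(J+tA)=J+tY .
\]
Apply \eqref{eq:test} to $tA$ with $g=e^{sP}e^{tX}$, divide by $t$, and let $t\to\infty$. We obtain
\[
N(e^{s\ad_P}\Pi Y)\le N(e^{s\ad_P}Y)\qquad(s\in\R,\ Y\in M).
\]
Thus $e^{s\ad_P}\Pi e^{-s\ad_P}$ is bounded. By \textbf{F5}, applied in $\mathrm{End}(M)$, the projection $\Pi$ commutes with $\ad_P$. It also commutes with $\ad_J$, which contradicts irreducibility.

Hence $\fh_1$ acts trivially on $\fs$. Since $\fh$ is simple, so does $\fh$.
\end{proof}

\subsection{Classification results}

For the converse, we first show that Lorentz groups do occur.

\begin{lemma}\label{lem:lorentz}
In its usual representation, $\SO_0(m,1)$ is special exponential, and the common norm of the elements of $\mathcal L(Z)$ is continuous in $Z$.
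\end{lemma}
\begin{proof}
Let $Y\in\mathfrak{so}(m,1)$. The relatively compact group generated by $Y_e$ fixes a timelike vector, so the image of $Y_e$ is spacelike. On this image, $Y$ is skew for a positive definite form. On its Lorentz complement, $Y$ has real spectrum. The exponential map of $\SO_0(m,1)$ is onto \cite{GQ}, and reducing rotation angles modulo $2\pi$ shows that $\mathcal L(Z)\ne\emptyset$.

This description also shows that $F=\ker(Z+I)$ is spacelike and carries all the negative spectrum of $Z$. Any $Y\in\mathcal L(Z)$ satisfies $Y^2=-\pi^2I$ on $F$, and is the principal logarithm of $Z$ on the Lorentz complement of $F$. Thus $Z$ determines $Y^2$. With time as the last coordinate,
\[
Y=\begin{bmatrix}\Omega&b\\ b^\top&0\end{bmatrix},\qquad
\|Y\|^2=4(Y^2)_{m+1,m+1}-\tr(Y^2),
\]
so $Z$ determines $\|Y\|$.

Finally, let $Z_k\to Z$ and $Y_k\in\mathcal L(Z_k)$. The spectral subspaces $F_k$ of $Z_k$ for eigenvalues near $-1$ converge to $F$. On $F_k$, the matrix $Y_k$ is skew for a uniformly positive definite form, with eigenvalues of modulus at most $\pi$. On the complementary spectral subspace, it is a convergent principal logarithm. So $Y_k$ is bounded. Its limit points lie in $\mathcal L(Z)$, which proves continuity.
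\end{proof}

\begin{theorem}\label{thm:main}
For a closed connected subgroup $G$ of $\mathrm{GL}(n,\R)$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $G$ is special exponential after a change of basis;
\item $G$ is principal and, for some norm $N$ on $\fg$, the function $N\circ\Log$ extends continuously from $G^\circ$ to $G$;
\item $G$ is principal and $\fg$ has a branch-independent norm;
\item $G$ can be identified with a model group \eqref{eq:model} so that the elements of $S_0$ have positive spectrum on $\R^n$ and $\R^n$ is a sum of trivial and defining modules of $\prod_a\SO(m_a)\times K'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditions (ii)--(iv) are unaffected by a change of basis, and (i) clearly implies (iii).

\textbf{(ii) implies (iii):} If $Y\in\mathcal L(Z)$, then $\Log e^{tY}=tY$ for $0\le t<1$. Letting $t\to1$ shows that $N(Y)$ is the value of the extension at $Z$.

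\textbf{(iii) implies (iv):} By Theorem~\ref{thm:principal}, we may assume that $G$ is adapted with $K$ standard. Propositions~\ref{prop:solv} and~\ref{prop:lorentz} give a direct sum of ideals
\begin{equation}\label{eq:alg}
\fg=\bigoplus_a\mathfrak{so}(m_a,1)\oplus\bigl(\fe\rtimes(\fk'\oplus\fs_0)\bigr),
\end{equation}
where $K=\prod_a\SO(m_a)\times K'$. By Lemma~\ref{lem:polar}, $G$ is the direct product of the corresponding subgroups. The center of the $a$th simple factor lies in $\SO(m_a)$, which acts faithfully on its boosts. That factor is therefore centerless and isomorphic to $\SO_0(m_a,1)$. By \textbf{F4} and Proposition~\ref{prop:solv}, $E=\exp\fe$ and $S_0=\exp\fs_0$ have the required form.

\textbf{(iv) implies (i) and (ii):} Now $\fg$ has the form \eqref{eq:alg}. By \textbf{F3}, $\fe=[\fk',\fe]$ consists of nilpotent matrices, and the elements of $\fs=\fs_0\oplus\fe$ have real spectrum. Let $\fe_\chi$ be the joint eigenspaces of $\fs_0$ on $\fe$, and choose $A_0\in\fs_0$ with the values $\chi(A_0)$ distinct. Use the basis of Lemma~\ref{lem:adapt}(ii). The $\fe_\chi$ are then orthogonal, since they belong to distinct eigenvalues of the self-adjoint operator $\ad_{A_s}$.

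Write $Y=\sum_aY_a+\Omega+A+w$, with $\Omega\in\fk'$, $A\in\fs_0$ and $w\in\fe$. These terms are mutually orthogonal: distinct ideals in our decomposition of $\fl$ are orthogonal, $\fl\perp\fs$, and $\fs_0\perp\fe$ by $K$-invariance. On $\mathfrak{so}(m_a,1)$, the norm is a multiple of the one in Lemma~\ref{lem:lorentz}. This holds on the boosts by irreducibility, and extends to their brackets by the identity preceding \eqref{eq:bracket}.

By the block form, the eigenvalues of $Y$ have the same imaginary parts as those of $\sum_aY_a+\Omega$. The elliptic part of $Y_a$ does not depend on the representation and is conjugate into $\mathfrak{so}(m_a)$. Since $K$ is standard, the spectrum of $Y$ lies in the closed strip exactly when the spectra of $\Omega$ and all $Y_a$ do in their usual representations. We can therefore treat the factors separately, and Lemma~\ref{lem:lorentz} handles the Lorentz factors.

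Let $(u,Q,e^A)$ belong to $E\rtimes(K'\times S_0)$, with $E$ identified with $\fe$. The matrix $A$ is unique and continuous in the group element. The equation for a logarithm reduces to
\[
e^\Omega=Q,\qquad\varphi_1(\ad_{\Omega+A})\,w=u,\qquad\varphi_1(z)=\frac{e^z-1}{z}.
\]
By Lemma~\ref{lem:compact}, some solution $\Omega$ has spectrum in the closed strip. For each such $\Omega$, the number $\|\Omega\|^2$ is the sum of the squared principal arguments of the eigenvalues of $Q$.

On $\fe_\chi$, the operator $\ad_{\Omega+A}$ is normal, with eigenvalues $\chi(A)+i\theta$ where $|\theta|\le\pi$. The function $\varphi_1$ does not vanish there, so $w$ exists and is determined by $\Omega$. Moreover, $|\varphi_1(x+i\theta)|^{-2}$ is even in $\theta$, so it equals $h(x,\cos\theta)$ for a continuous function $h$. Hence
\[
\|w\|^2=\sum_\chi\Bigl\langle u_\chi,\;h\Bigl(\chi(A),\tfrac12(\Ad_Q+\Ad_Q^{-1})\Bigr)u_\chi\Bigr\rangle .
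\]
Thus $\|\Omega+A+w\|$ is independent of the branch and continuous in $(u,Q,e^A)$. This proves (i) and (ii).
\end{proof}

Conditions (ii) and (iii) do not assume that the exponential map is onto. Surjectivity is a consequence.

\begin{corollary}\label{cor:abstract}
A connected Lie group is isomorphic to a special exponential matrix group if and only if it is isomorphic to a model group. The following are therefore not special exponential in any faithful representation: $\mathrm{SU}(m)$ for $m\ge3$, $\mathrm{SL}(m,\R)$ and $\SGal(m)$ for $m\ge2$, the Poincar\'e group, and the unit dual quaternions.
\end{corollary}
\begin{proof}
Given a model group, take the direct sum of the usual representations of its Lorentz factors, of $K'$ and of $S_0$, together with the homogeneous affine representation on each summand of $E$. This is faithful, has closed image, and satisfies (iv). The converse is part of Theorem~\ref{thm:main}.

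Compact model groups are products of classical groups, which excludes $\mathrm{SU}(m)$. Each noncompact simple Levi factor of a model group is a direct factor $\SO_0(m_a,1)$, which excludes $\mathrm{SL}(m,\R)$ and the Poincar\'e group. The unit dual quaternions form $\R^3\rtimes\mathrm{Sp}(1)$, and $\R^3$ is not a defining module of $\mathrm{Sp}(1)$. Finally, in a model group, the centralizer of the algebra $\fk$ of a maximal compact subgroup acts semisimply on $[\fk,\fg]$. In $\SGal(m)$, time translation commutes with $\mathfrak{so}(m)$ but acts nilpotently, sending boosts to nonzero translations.
\end{proof}

On the other hand, the similarity groups $\mathrm{Sim}(m)$, the extended pose groups $(\R^m)^k\rtimes\SO(m)$ and all connected triangular groups are model groups.

\subsection{An explicit EE-distance for every group}

Lemma~\ref{lem:polar} separates a rotation $Q$ from a factor with a unique real-spectrum logarithm. We will measure the two separately. Groups without an adapted form acquire one when a torus is adjoined.

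\begin{lemma}\label{lem:extend}
After a change of basis, there are an adapted group $\widetilde G=\exp(\fm)\widetilde K$ and a torus $T'\subset\widetilde K$ such that
\[
\widetilde G=G\rtimes T',\qquad\widetilde K=K\rtimes T',
\]
where $K=G\cap\widetilde K$ is connected. If $G$ is principal, $T'$ can be taken to be trivial.
\end{lemma}
\begin{proof}
By \textbf{F2} and Lemma~\ref{lem:adapt}, assume that $\bar G$ is adapted, with $\bar\fg=\widetilde\fk\oplus\fp\oplus\bar\fs$. The group $\widetilde G=G\widetilde K$ is closed and connected. Its algebra contains $\widetilde\fk$ and $\fp\subset[\bar\fg,\bar\fg]\subset\fg$, so it is adapted. Since $G/K\cong\widetilde G/\widetilde K\cong\fm$ is simply connected, $K$ is connected.

Extend a maximal torus $T$ of $K$ to a maximal torus $T\times T'$ of $\widetilde K$. As $T$ is its own centralizer in $K$, we have $G\cap T'=K\cap T'=\{I\}$. As $\widetilde K/K$ is abelian, $T\times T'$ maps onto it. Hence $\widetilde K=KT'$ and $\widetilde G=GT'$. The last claim follows from Theorem~\ref{thm:principal}.
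\end{proof}

Every $Z\in\widetilde G$ now has a unique factorization
\[
Z=e^XQR,\qquad X\in\fm,\quad Q\in K,\quad R\in T',
\]
and the factors are analytic in $Z$. Define
\begin{equation}\label{eq:d}
d(Z)=\sqrt{\|X\|^2+d_K(Q)^2},
\end{equation}
where $d_K(Q)=\min\{\|\Omega\|:\Omega\in\fk,\ e^\Omega=Q\}$ is the bi-invariant distance from $I$ to $Q$ in $K$.

If $Q$ is conjugate in $K$ to $e^H$ with $H\in\ft$, then $d_K(Q)$ is the distance from $H$ to the lattice $\ker(\exp|_\ft)$, found by a finite search. For a standard $K$, this lattice has the orthogonal basis $2\pi J_j$. For every principal group, \eqref{eq:d} therefore has the closed form
\begin{equation}\label{eq:closed}
d(Z)^2=\|\Log(ZQ^\top)\|^2+\sum_{k=1}^n(\arg\mu_k)^2,
\end{equation}
where $Q$ is given by \eqref{eq:polar}, the $\mu_k$ are its eigenvalues, and $|\arg\mu_k|\le\pi$.

\begin{theorem}\label{thm:polar}
On every closed connected matrix group $G$, taken in the basis of Lemma~\ref{lem:extend}, the function $\widehat D(V,W)=d(V^{-1}W)$ is a locally Lipschitz EE-distance that is left-invariant, chainable and locally linear.
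\end{theorem}
\begin{proof}
\textbf{Positive definiteness and left-invariance:} If $Z\in G$ and $d(Z)=0$, then $Z\in G\cap T'=\{I\}$. Left-invariance is immediate.

\textbf{Regularity:} The function $d_K$ is Lipschitz, so $d$ is locally Lipschitz. The square $d_K^2$ is analytic outside the cut locus of $I$ in $K$, a closed null set. Hence $d$ is analytic on $G$ wherever $Z\ne I$ and $Q$ avoids this locus. The map $Z\mapsto(X,Q)$ is a diffeomorphism $G\cong\widetilde G/T'\to\fm\times K$, so the exceptional set is null. We may take $D_{\min}$ to be the injectivity radius of $K$.

The minimum defining $d_K$ can be restricted to a fixed compact ball, so $d$ is subanalytic. Its derivatives are locally bounded and subanalytic. They therefore have finite one-sided limits along analytic arcs, by the monotonicity theorem \cite{vdDM}.

\textbf{Chainability:} Elements of $T'$ are orthogonal and normalize $\fm$ and $K$. Consequently,
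\begin{equation}\label{eq:biinv}
d(R_1ZR_2)=d(Z)\qquad(R_1,R_2\in T',\ Z\in\widetilde G).
\end{equation}
Let $Z=V^{-1}W=e^Xe^\Omega R$, where $\Omega$ attains $d_K(Q)$. Let $\psi:\widetilde G\to T'$ be the projection with kernel $G$, and set
\[
c_\sigma=e^{\sigma X}e^{\sigma\Omega},\qquad\Phi_\sigma=Vc_\sigma\,\psi(c_\sigma)^{-1}.
\]
This is an analytic path in $G$ from $V$ to $W$, since $\psi(c_1)=R^{-1}$. Subarcs of a minimizing geodesic are minimizing, so $d_K(e^{\sigma\Omega})=\sigma\|\Omega\|$ for $\sigma\in[0,1]$. By \eqref{eq:biinv},
\begin{equation}\label{eq:first}
\widehat D(V,\Phi_\sigma)=d(c_\sigma)=\sigma\,d(Z).
\end{equation}
Next, put $X_\sigma=e^{-\sigma\Omega}Xe^{\sigma\Omega}$. Then $X_\sigma\in\fm$, $\|X_\sigma\|=\|X\|$, and
\[
c_\sigma^{-1}c_1=e^{(1-\sigma)X_\sigma}\,e^{(1-\sigma)\Omega}.
\]
Using \eqref{eq:biinv} again gives $\widehat D(\Phi_\sigma,W)=d(c_\sigma^{-1}c_1)=(1-\sigma)d(Z)$. Adding \eqref{eq:first} proves \textbf{P2}.

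\textbf{Local linearity:} By \eqref{eq:first}, the limit in \textbf{P3} is $d(Z)>0$.
\end{proof}

Thus $\widehat D$ meets all the conditions that the convergence theorem of \cite{Bartelt} places on the distance.

\subsection{Particular cases}

On $\mathrm{SE}(3)$, \eqref{eq:closed} gives $d^2=2\theta^2+\|t\|^2$ for rotation angle $\theta$ and translation $t$. This belongs to the family of distances in \cite{Park}. On $\mathrm{SL}(m,\R)$ there is a single block, and the first term of \eqref{eq:closed} is $\sum_k(\ln s_k)^2$, where the $s_k$ are the singular values of $Z$. This covers the homography group $\mathrm{SL}(3,\R)$, whose exponential map is not onto.

\section{Application to the Galilean Group}\label{sec:gal}

The elements of $\SGal(3)$ and of its algebra are \cite{Kelly}
\[
Z=\begin{bmatrix}Q&v&r\\0&1&\tau\\0&0&1\end{bmatrix},\qquad
Y=\begin{bmatrix}\Omega&\nu&\rho\\0&0&\tau\\0&0&0\end{bmatrix},
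\]
with $Q\in\SO(3)$ and $\Omega\in\mathfrak{so}(3)$. Setting $\varphi_2(z)=(e^z-1-z)/z^2$, the equation $Z=e^Y$ becomes
\begin{equation}\label{eq:galexp}
Q=e^\Omega,\quad v=\varphi_1(\Omega)\nu,\quad r=\varphi_1(\Omega)\rho+\tau\varphi_2(\Omega)\nu .
\end{equation}
The group is adapted with $K=\SO(3)$ standard. It is therefore principal, in agreement with \cite{Fast}.

\subsection{Failure of the logarithmic distance}

Consider rotations about a fixed axis, and identify the perpendicular plane with $\mathbb C$. Write $Y=(\theta,\nu,\rho,\tau)$ when $\Omega$ acts on this plane as $i\theta$ and $\nu,\rho$ lie in it. Put $Z(\theta,s)=\exp(\theta,s,0,s)$. For $0<\theta<2\pi$, \eqref{eq:galexp} shows that the logarithms of $Z(\theta,s)$ in $\fg$ are exactly
\begin{equation}\label{eq:branches}
Y_j=\Bigl(\theta_j,\ \frac{\theta_j}{\theta}s,\ -\frac{2\pi ij}{\theta^2}s^2,\ s\Bigr),\quad\theta_j=\theta+2\pi j,
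\end{equation}
with $j\in\mathbb Z$. At $\theta=\pi$, both $Y_0$ and $Y_{-1}$ lie in $\mathcal L(Z)$, and
\[
\|Y_0\|^2=2\pi^2+2s^2,\qquad\|Y_{-1}\|^2=2\pi^2+2s^2+\frac{4s^4}{\pi^2}.
\]
So \eqref{eq:logdist} jumps at these half-turns, by a factor that is unbounded in $s$. Moving the branch cut does not help, even if a constant factor of error is allowed.

\begin{proposition}\label{prop:gal}
There are no continuous function $f:\SGal(3)\to\R_+$ with $f(I)=0$ and constant $C\ge1$ such that every $Z$ has a logarithm $Y\in\fg$ with
\[
C^{-1}\|Y\|\le f(Z)\le C\|Y\| .
\]
\end{proposition}
\begin{proof}
Suppose that $f$ and $C$ exist. Take $0<\varepsilon<\pi$ and $L\ge2\pi$. Follow $Z(\theta,s)$ first along $\theta=\varepsilon$, $0\le s\le L$, and then along $s=L$, $\varepsilon\le\theta<2\pi$. For $j\ne0$, \eqref{eq:branches} gives $\|Y_j\|\ge\pi\|Y_0\|/(\sqrt2\,\varepsilon)$ on the first segment. On the second, it gives $\|Y_j\|\ge L^2/(2\pi)$ and $\|Y_0\|\le2L$.

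For small $\varepsilon$ and large $L$, we thus have $\|Y_j\|\ge2C^2\|Y_0\|$ along the whole path. The continuous ratio $f/\|Y_0\|$ is then at most $C$ or at least $2C$ at each point. For small $\varepsilon$ we also have $f(Z(\varepsilon,0))<\pi/C$, which rules out $j\ne0$ at the start. The ratio therefore stays at most $C$. By continuity, $Z_*=Z(2\pi,L)$ satisfies $f(Z_*)\le2CL$.

By \eqref{eq:galexp}, $Z_*$ has $Q=I$, $v=0$ and $r=iL^2/(2\pi)$. Replace its rotation block by a small nonzero rotation about the same axis. Every logarithm of the resulting matrix has $\nu=0$ and $|\rho|\ge|r|$, because $|\varphi_1|\le1$ on the imaginary axis. Continuity gives $f(Z_*)\ge L^2/(2\pi C)$, a contradiction for large $L$.
\end{proof}

\subsection{The EE-distance function}

The distance of Theorem~\ref{thm:polar} is computed on $\SGal(3)$ in three steps:
\begin{itemize}
\item Read the blocks $Q,v,r,\tau$ of $V^{-1}W$.
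\item Set $\theta=\arccos\bigl((\tr Q-1)/2\bigr)$ and $w=r-\tau v/2$.
\item Return $\widehat D=\sqrt{2\theta^2+\|v\|^2+\|w\|^2+\tau^2}$.
\end{itemize}
This function is continuous everywhere and analytic when $\theta<\pi$ and $V\ne W$, so we may take $D_{\min}=\sqrt2\,\pi$. With $\Omega$ a shortest logarithm of $Q$, it is additive along
\[
\Phi_\sigma=V\begin{bmatrix}e^{\sigma\Omega}&\sigma v&\sigma w+\tfrac12\sigma^2\tau v\\0&1&\sigma\tau\\0&0&1\end{bmatrix}.
\]

\section{Conclusion}\label{sec:concl}

We classified the closed connected matrix groups on which the principal logarithm stays in the Lie algebra and has a norm that extends continuously to the whole group. They are products of Lorentz groups with a generalized similarity group, in the representations described by Theorem~\ref{thm:main}. The Galilean group is excluded because time translation shears boosts into translations. Measuring the rotational polar factor separately gives an explicit distance for guiding vector fields on every closed connected matrix group.

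The results are theoretical, and the closed-loop performance of the new distance has not been tested experimentally. We also leave open which groups admit a logarithm of continuous norm when its spectrum may leave the strip. This larger class contains every compact connected group and every model group.

\end{document}
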